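# The Exact Solve Budget for Stability of Adaptive Complexity MPC under Cost Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive complexity model predictive control uses a simple model on part of the horizon, and restores the complex model wherever a solution fails an admissibility test. This work determines how much stability that mechanism can guarantee. We consider a controller that keeps the $g$ stages after the current one complex, makes at most $r$ exact solves per time step, and applies its last plan to an undisturbed plant. Here $r$ is at most the number of stages that may be simple. Under standard terminal conditions and cost controllability with constant $\gamma$, the closed loop is asymptotically stable if $q^r+q^g<1$, where $q=1-1/\gamma$. If $q^r+q^g>1$, we construct for each horizon a stable linear plant, with polytopic constraints and smooth convex costs, on which the controller cycles forever. The costs can be quadratic when $r\ge g$. We also find the exact worst-case growth of the planned cost over every time window. The examples show that the recursive admissibility claimed for the original single-solve algorithm does not hold.

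## I. Introduction

A robot that replans many times per second can rarely afford its best model over a long horizon. Norby, Tajbakhsh, Yang, and Johnson [1] address this with adaptive complexity model predictive control (ACMPC). Their controller maintains a *simplicity set* of stages at which a cheaper model is used. It tests each solution against the complex model and removes the stages that fail. On a simulated quadruped, it performs leaps that the simple model cannot, with shorter solve times than the complex model.

The test is made after the solve, so the plan being applied may already have failed it. One can solve again, but the new plan may fail elsewhere, and a real-time controller must stop after some number $r$ of solves. One can also keep $g$ leading stages permanently complex. How large must $r$ and $g$ be?

We measure the difficulty of a plant by a cost controllability constant $\gamma>1$, and put $q=1-1/\gamma$. Let $L$ be the number of stages that may be simple, and take $g\ge1$ and $1\le r\le L$. Assume exact solves, no disturbances, and standard terminal conditions. We examine three hypotheses about a controller that applies its last plan:

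1. A removed stage stays complex, and only one new stage enters per time step. Failed solves therefore use up a limited resource, which gives stability whenever
$$q^r+q^g<1. \tag{1}$$
2. This threshold cannot be improved, even for stable linear plants with convex costs and constraints. Longer horizons do not move it, and can make the worst transient exponentially larger.
3. Keeping removed stages complex is essential. If they are readmitted as soon as they pass the test, additional solves do not improve the threshold.

We prove all three. The main result is that the worst-case growth of the planned cost over $\tau$ steps is exactly
$$\Gamma_\tau=\frac{q^\tau}{(1-q^g)^{b_\tau}},\qquad b_\tau=\min\Big\{\tau,\Big\lfloor\frac{L+\tau-1}{r}\Big\rfloor\Big\}. \tag{2}$$
Condition (1) is symmetric in solves and complex stages. One solve per step requires $g\sim\gamma\ln\gamma$, while $g=1$ requires $r\sim\gamma\ln\gamma$. Balancing them removes the logarithm, giving $r=g\sim\gamma\ln2$.

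Section II reviews earlier work, and Sections III and IV define the problem and the controller. Section V proves the upper bound, and Section VI constructs matching systems. Section VII treats the algorithm of [1] and two variants. Sections VIII and IX discuss the results and their limits.

## II. Related Work

Fixed schedules that place a detailed model before a coarse one are well established [2], [3]. They have been supported by constraint tightening [4] and motivated by decay of sensitivity [5]. Enforcing constraints on only an initial part of the horizon is studied in [6]. In these schemes the schedule does not react to the solution, so there is no trade-off between solves and complex stages.

Constraint removal methods do change the problem online, but certify beforehand that the optimizer is unaffected [7], [8]. ACMPC checks afterwards, as lazy motion planners do [9]. Its stability theorem [1, Theorem 6] assumes that the simplicity set is always admissible, and [1, Lemma 7] asserts that the algorithm maintains this property. We show that the lemma fails, and give a guarantee that allows inadmissible plans.

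The closest quantitative results concern MPC without terminal conditions. Grüne [10] gave a tight stability criterion under cost controllability, with a worst-case system on a discrete state set. Grüne, Pannek, Seehafer, and Worthmann [11] evaluated the criterion in closed form. Our estimate for a single inadmissible plan is their splicing argument. Inequality (1) is also the positivity condition for their index [11, Theorem 5.4] with constant $\gamma$, unit terminal weight, horizon $g+r$, and $r$ inputs applied per solve. That controller solves once every $r$ steps, whereas ours solves up to $r$ times per step on a changing problem. The contributions here are the guarantee for this controller, the exact bound (2), and matching convex examples.

Three other ingredients are borrowed. Averaging contracting and expanding steps is standard for systems with rate-constrained events [12]. Flows on graphs are a familiar source of linear control systems [13]. Small smooth perturbations of a linear program keep their solutions in its optimal face [14].

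## III. Preliminaries

We follow the notation of [1]. The complex system is $x^+=f(z)$, with $z=(x,u)$ and feasible set $\mathcal Z_f=\mathcal X_f\times\mathcal U_f$. The simple system has dynamics $f^s$ and feasible set $\mathcal Z_f^s$. They are related by a reduction $\psi$ and a lift $\psi^\dagger$, which act on states through $\psi_x$ and $\psi_x^\dagger$. We assume that $\psi\circ\psi^\dagger$ is the identity and that $\psi(\mathcal Z_f)\subseteq\mathcal Z_f^s$.

For $S\subseteq\{1,\dots,n-1\}$, the problem $\mathrm{ACOCP}_n(x,S)$ has variables $z_i^a\in\mathcal Z_f^s$ for $i\in S$ and $z_i^a\in\mathcal Z_f$ for the other $i<n$. Write $z_i=(x_i,u_i)$ for $\psi^\dagger(z_i^a)$ in the first case and for $z_i^a$ in the second. The problem is to minimize
$$\sum_{i=0}^{n-1}V_I(z_i)+V_T(x_n)$$
subject to $x_0=x$, $x_n=x_n^a\in\mathcal X_T$, and
$$x_{i+1}^a=\begin{cases}f(z_i),&i+1\notin S,\\ \psi_x(f(z_i)),&i\notin S,\ i+1\in S,\\ f^s(z_i^a),&i,\,i+1\in S.\end{cases} \tag{3}$$
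A feasible point is called a *plan*.

**Definition 1 (Admissibility test).** A pair $z$ is *reducible* if
$$z\in\mathcal Z_f,\qquad \psi^\dagger(\psi(z))=z,\qquad \psi_x^\dagger(f^s(\psi(z)))=f(z).$$
An index $i\in S$ *passes* on a plan if $z_i$ is reducible and $\psi_x^\dagger(\psi_x(f(z_{i-1})))=f(z_{i-1})$. Otherwise it *fails*.

This is the test in [1, Definition 1]. Two facts follow by checking the cases of (3). If every index passes, the plan is a feasible trajectory of the complex system. Conversely, a feasible complex trajectory ending in $\mathcal X_T$ gives a plan of equal cost for any $S$ on which its pairs are reducible.

Fix integers $1\le g<M<N$, where $N$ is the horizon. The stages that may be simple are
$$S^f=\{g+1,\dots,M\},\qquad L=M-g.$$
Let $\ell(x)=\inf_{u\in\mathcal U_f}V_I(x,u)$.

**Assumption 1.** (A) The costs $V_I,V_T$ are nonnegative, and $\alpha_1(|x|)\le\ell(x)\le\alpha_2(|x|)$ on $\mathcal X_f$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$.

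(B) We have $\mathcal X_T\subseteq\mathcal X_f$. There is a policy $u_T:\mathcal X_T\to\mathcal U_f$ such that each $z=(x,u_T(x))$ satisfies $f(z)\in\mathcal X_T$ and $V_T(f(z))\le V_T(x)-V_I(z)$.

**Assumption 2 (Cost controllability).** For all $x\in\mathcal X_f$, $N-g<n\le N$, and $S\subseteq\{1,\dots,n-1\}$, the problem $\mathrm{ACOCP}_n(x,S)$ has a minimizer, and its cost is at most $\gamma\ell(x)$.

Assumption 2 is additional to those of [1]. When the simple model only omits constraints, the cost bound for $S=\emptyset$ implies the others.

## IV. ACMPC with a Solve Budget

Fix $1\le r\le L$. Larger budgets allow a single step to delete the whole simplicity set and solve again, so that its last plan always passes.

**Algorithm 1.** Given $x(0)\in\mathcal X_f$, set $S_0=\emptyset$. For $k=0,1,\dots$:

1. Set $S\leftarrow S_k$. Solve $\mathrm{ACOCP}_N(x(k),S)$ and delete the failing indices from $S$. Repeat until none fails or $r$ solves have been made.
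2. Let $(z_i)$ be the last plan and $J_k$ its cost. Apply its first input, so that $x(k+1)=f(z_0)$.
3. Set $S_{k+1}=\{i\in S^f:i+1\in S\}$. Add $M$ if $z_{M+1}$ is reducible, where $z_N=(x_N,u_T(x_N))$.

Step $k$ is *verified* if no index fails on its last plan, and *unverified* otherwise. Since stage 1 is complex, $x(k+1)\in\mathcal X_f$. By Assumption 2, every problem encountered therefore has a solution.

The case $r=1$ is Algorithm 1 of [1], up to bookkeeping addressed in Section VII-A.

## V. Theoretical Analysis

We first bound the change in cost over one step, and then count the unverified steps.

### A. Cost Change over One Step

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Then*
$$J_{k+1}\le\begin{cases}qJ_k,&\text{if step }k\text{ is verified},\\[2pt] \dfrac{q}{1-q^g}\,J_k,&\text{otherwise.}\end{cases} \tag{4}$$

*Proof.* Let $\ell_i=V_I(z_i)$ be the stage costs of the last plan at step $k$. Assumption 2 gives $J_k\le\gamma\ell_0$, so $J_k-\ell_0\le qJ_k$. Let $S'\subseteq S_{k+1}$ be the set used in the last solve of step $k+1$.

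*Case 1: step $k$ is verified.* The sequence $z_1,\dots,z_N$ is a feasible complex trajectory ending in $\mathcal X_T$, and $z_{i+1}$ is reducible for every $i\in S_{k+1}$. It therefore gives a plan for $S'$. By Assumption 1(B), its cost is at most $J_k-\ell_0$.

*Case 2: step $k$ is unverified.* The pairs $z_0,\dots,z_g$ still form a feasible complex trajectory. For $1\le j\le g$, follow it from $x_1$ to $x_j$, and continue with a solution of $\mathrm{ACOCP}_{N-j+1}(x_j,S'-(j-1))$. The junction is at index $j-1\notin S'$, so this is a plan for $S'$. Hence
$$E_j:=J_{k+1}-\sum_{i=1}^{j-1}\ell_i\le\gamma\ell_j .$$
It follows that $E_{j+1}=E_j-\ell_j\le qE_j$, and so $E_{g+1}\le q^gJ_{k+1}$. Therefore
$$(1-q^g)J_{k+1}\le\sum_{i=1}^{g}\ell_i\le J_k-\ell_0\le qJ_k.\qquad\blacksquare$$

### B. Stability

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Then $J_{k+\tau}\le\Gamma_\tau J_k$ for all $k\ge0$ and $\tau\ge1$. If $q^r+q^g<1$, the origin is asymptotically stable with region of attraction $\mathcal X_f$. If $q^r+q^g=1$, it is Lyapunov stable.*

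*Proof.* Consider steps $k,\dots,k+\tau-1$. At most $L$ indices are present initially, and at most $\tau-1$ are added between these steps. Each unverified step deletes at least $r$ indices. Thus at most $b_\tau$ of the steps are unverified, and (4) gives the bound.

Put $\lambda=q(1-q^g)^{-1/r}$. Since $r\le L$,
$$\lambda^\tau\le\Gamma_\tau\le(1-q^g)^{-(L-1)/r}\lambda^\tau. \tag{5}$$
The sign of $\lambda-1$ is that of $q^r+q^g-1$. Both stability claims now follow from
$$\alpha_1(|x(k)|)\le J_k\le\Gamma_k\,\gamma\,\alpha_2(|x(0)|).\qquad\blacksquare$$

This establishes Hypothesis 1.

## VI. Worst-Case Linear Systems

Let $\mathcal C(\gamma)$ be the class of systems that satisfy Assumptions 1 and 2 and have the following properties.

- The dynamics are linear and asymptotically stable under zero input.
- The maps $\psi,\psi^\dagger$ are identities, $f^s=f$, and $\mathcal Z_f^s=\mathcal X^s\times\mathcal U_f$.
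- The sets $\mathcal X_T\subseteq\mathcal X_f\subseteq\mathcal X^s$ and $\mathcal U_f$ are compact polytopes with the origin in their interiors.
- The costs are smooth, strictly convex, positive definite functions of the state.

The simple model thus has exact dynamics and omits only some state constraints. An index $i$ fails exactly when $x_i\notin\mathcal X_f$, and line 3 of Algorithm 1 always adds $M$. These systems satisfy Assumptions 1, 2, and 4 of [1].

We first describe the desired behavior on a finite graph, and then transfer it to $\mathcal C(\gamma)$.

### A. Definition of Networks

Fix $p\in\{1,2\}$ and $\gamma_0\in(1,\gamma)$. Put $q_0=1-1/\gamma_0$ and $\sigma=q_0^{1/p}$.

Consider a finite directed graph with node weights $a_v>0$. Each node other than a sink has one outgoing *default* arc, and the default arcs form no cycle. Some nodes are *tunnel* nodes, and some tunnel nodes are *blocked*. All other nodes, including the sinks, are *open*.

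The *profile* $P$ of a walk is an infinite sequence. It lists the weights along the walk, continues along default arcs to a sink, and from then on decreases by the factor $\sigma$ at each step.

**Definition 2 (Network).** Such a graph is a *network* if:

- (N1) No default arc enters a blocked node or leads from an open node to a tunnel node. From every node, default arcs reach an open node within $N-g$ steps.
- (N2) For every node $v$, the profile $P_v$ of the walk of length zero at $v$ satisfies $\|P_v\|_p^p\le\gamma_0a_v^p$.

Condition (N2) holds at sinks. Since $1+\gamma_0q_0=\gamma_0$, it passes backwards along any default arc that multiplies the weight by at most $\sigma$.

A *start* is an open node from which no sink can be reached in fewer than $N$ steps. We give each start an extra incoming arc with no tail, to serve as an initial condition.

An *$S$-route* is a walk of length $N$ that ends at an open node and visits blocked nodes only at indices in $S$. For $p=1$, a route with profile $P$ *beats* one with profile $P'$ if $\|P\|_1<\|P'\|_1$. For $p=2$, it does so if $P\le P'$ entrywise and $P\ne P'$.

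### B. Relation Between Networks and Linear Systems

**Proposition 3.** *For every network there is a system in $\mathcal C(\gamma)$, with a nonzero state $e_\alpha$ for each arc $\alpha$, such that the following holds whenever $\alpha$ enters a start $v$ and $S\subseteq S^f$.*

*The state $e_\alpha$ lies in $\mathcal X_f$. Every solution of $\mathrm{ACOCP}_N(e_\alpha,S)$ is a convex combination of $S$-routes from $v$ that no $S$-route from $v$ beats. Here a route is identified with the states of its successive arcs. An index fails exactly when a route of positive weight is at a blocked node there.*

*For $p=2$ the costs are quadratic. For $p=1$ the optimal values can be made arbitrarily close to the minimum of $\|P\|_1$ over these routes.*

*Proof.* See Appendix A. $\blacksquare$

### C. Realizing a Pattern of Failures

A *script* labels each step verified or unverified, and assigns to each unverified step a set $D_k\subseteq\{g+2,\dots,M\}$ of size $r-1$. We will make such a step spend $r-1$ solves on *decoy* routes, which fail at the indices in $D_k$. Its last solve returns a *trap* route, whose first move is worthwhile only because of a constraint omitted at index $g+1$.

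The controller must not discover these routes at an earlier step, when it has solves to spare. We prevent this by making them reach the terminal set exactly at the end of the horizon.

Choose $\theta\in(0,1)$ with
$$\theta^N>1-q_0^N. \tag{6}$$
Set $c_0=1$ and
$$c_{k+1}=\begin{cases}\theta q_0c_k,&k\text{ labeled verified},\\ \theta q_0c_k/(1-q_0^g),&k\text{ labeled unverified}.\end{cases} \tag{7}$$
We allow finite scripts, and infinite scripts for which both the script and $c_k$ are eventually periodic.

**Proposition 4.** *For every such script there are a system in $\mathcal C(\gamma)$ and an initial state with the following property. As long as $S_k\subseteq S^f$, and $D_k\cup\{g+1\}\subseteq S_k$ at the steps labeled unverified, lines 1 and 2 of Algorithm 1 follow the script. Each unverified step deletes exactly $D_k\cup\{g+1\}$, and its last plan fails only at $g+1$. Moreover,*
$$\theta^{N+1}\gamma_0c_k\le J_k\le\theta^{-1}\gamma_0c_k. \tag{8}$$
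*For an infinite script, $x(k)$ is nonzero and eventually periodic with the same period.*

*Proof.* Take $p=1$. For each step $k$, and for one further position if the script is finite, create a default path of open nodes
$$(k,0)\to(k,1)\to\dots\to(k,N),$$
where $(k,j)$ has weight $c_kq_0^j$. Add non-default *jump* arcs $(k,0)\to(k+1,0)$.

A *tunnel of length $n$* is a default path of $n$ tunnel nodes followed by two open nodes. Only its first node is blocked, and its weights are $\varepsilon,\varepsilon q_0,\varepsilon q_0^2,\dots$. For each unverified step $k$, attach by non-default arcs:

- a decoy tunnel of length $N-d$ to $(k,d-1)$, for each $d\in D_k$;
- a trap tunnel of length $N-g-1$ to $(k+1,g-1)$.

If the script and $c_k$ have period $R$ from step $k_0$ on, identify positions $k$ and $k+R$, with their tunnels, for all $k>k_0$. The graph is then finite. Every default arc has weight ratio $q_0$, so it is a network, and each $(k,0)$ is a start. Apply Proposition 3, beginning on the tailless arc into $(0,0)$.

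Consider a route from $(k,0)$ that makes $j$ jumps and then enters a tunnel. It leaves a decoy tunnel at index $N+j$, which forces $j=0$. It enters a trap tunnel at index $g+j$ and leaves at index $N+j-1$. Since $g\notin S$, this forces $j=1$. Hence the only usable tunnels are those created for step $k$.

Call $\|P\|_1$ the cost of a route. The route with no jump and no tunnel costs $\gamma_0c_k$. Each jump has weight ratio at least $\theta q_0$, so every route without a tunnel costs at least $\theta^N\gamma_0c_k$.

*Case 1: step $k$ is labeled verified.* No route uses a tunnel, so nothing fails. Making one jump costs $c_k+\theta\gamma_0q_0c_k<\gamma_0c_k$. Every cheapest route therefore begins with a jump.

*Case 2: step $k$ is labeled unverified.* The trap route costs
$$c_k+\gamma_0c_{k+1}(1-q_0^g)+\gamma_0\varepsilon=c_k+\theta\gamma_0q_0c_k+\gamma_0\varepsilon. \tag{9}$$
A route without a tunnel costs $c_k+\gamma_0q_0c_k$ if it does not jump, and at least $c_k+\theta^N\gamma_0c_{k+1}$ if it does. By (6), both exceed (9) for small $\varepsilon$. The decoy route for $d\in D_k$ costs
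$$c_k+(1-q_0^{d-1})\gamma_0q_0c_k+\gamma_0\varepsilon .$$
This increases strictly with $d$, and is less than (9) by (6).

The first $r-1$ solves therefore return the decoys in order. Each fails only at its own index $d$, whose deletion excludes it. The last solve returns the trap, which begins with a jump and fails only at $g+1$.

In both cases $x(k+1)$ is the state of the jump arc into $(k+1,0)$, so the argument continues by induction. The executed routes have costs in $[\theta^N\gamma_0c_k,\gamma_0c_k]$. Taking the approximation in Proposition 3 fine enough gives (8). $\blacksquare$

### D. Exact Worst Case

It remains to schedule as many unverified steps as Theorem 2 allows.

**Lemma 5.** *For every $\tau\ge1$ there are $b_\tau$ disjoint sets of nonnegative integers, each of size $r$, with minimum at most $\tau-1$ and diameter at most $L-1$.*

*Proof.* See Appendix B. $\blacksquare$

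**Theorem 6.** *Let $\gamma>1$, $1\le g<M<N$, and $1\le r\le L$.*

*(A) For every $\tau\ge1$, the supremum of $J_{k+\tau}/J_k$ over systems in $\mathcal C(\gamma)$, runs of Algorithm 1, and steps with $J_k>0$ equals $\Gamma_\tau$.*

*(B) If $q^r+q^g>1$, some system in $\mathcal C(\gamma)$ has a run that reaches a periodic orbit not containing the origin.*

*Proof.* Label steps $0,\dots,L-1$ verified, so that $S_L=S^f$. Give index $i$ at step $L+k$ the *slot* $k+i-g-1$. The shift in line 3 preserves slots. Thus $S_{L+k}$ corresponds to those slots in $\{k,\dots,k+L-1\}$ that have not yet been deleted.

Take any family of disjoint sets of slots, each of size $r$ and diameter at most $L-1$. For a set with minimum $k$, label step $L+k$ unverified, and let $D_{L+k}$ correspond to its other members. Label all remaining steps verified. By disjointness, each required index is still present when it is needed, so the condition on $S_k$ in Proposition 4 holds throughout.

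(A) Use the sets of Lemma 5, and end the script at step $L+\tau$. By (7) and (8),
$$\frac{J_{L+\tau}}{J_L}\ge\theta^{N+\tau+2}\,\frac{q_0^\tau}{(1-q_0^g)^{b_\tau}} .$$
Let $\theta\uparrow1$ and then $\gamma_0\uparrow\gamma$. Theorem 2 gives the reverse inequality.

(B) Use the sets $\{jr,\dots,jr+r-1\}$ for $j\ge0$. Let $q_*\in(0,q)$ solve $q_*^r+q_*^g=1$. For $q_0\in(q_*,q)$, put
$$\theta=(1-q_0^g)^{1/r}/q_0<1 .$$
As $q_0\downarrow q_*$ we have $\theta\to1$, so (6) holds for $q_0$ close to $q_*$. With this choice, $c_{k+r}=c_k$ for $k\ge L$. Proposition 4 gives the orbit. $\blacksquare$

On the boundary $q^r+q^g=1$, part (A) and (5) show that the cost has no decay rate uniform over the class.

For $r\ge2$, the window $\tau=\lfloor(L-1)/(r-1)\rfloor$ has $b_\tau=\tau$. Hence
$$\Gamma_\tau=\Big(\frac{q}{1-q^g}\Big)^{\lfloor(L-1)/(r-1)\rfloor}. \tag{10}$$
When $q^r+q^g<1<q+q^g$, the controller is stable, but its worst transient grows exponentially with $L$. This establishes Hypothesis 2.

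### E. Quadratic Costs

A quadratic cost can prefer a mixture of routes to each of them. We avoid this by ordering the competing profiles entrywise.

**Theorem 7.** *With the parameters of Theorem 6, let $R=\max\{g,r\}$ and suppose $q^R+q^g>1$. Then some system in $\mathcal C(\gamma)$ with quadratic costs has a run that reaches a nonzero orbit of period $R$. In particular, the threshold (1) is sharp for quadratic programs when $r\ge g$.*

*Proof.* Take $p=2$, and choose $\gamma_0<\gamma$ with $q_0^R+q_0^g>1$. Take a small $\varepsilon\in(0,\sigma^R)$, and distinct numbers $\beta_{g+1},\dots,\beta_{g+r}\in(0,1)$ of which $\beta_{g+1}$ is the largest. Build the following graph.

- There is a default path of open nodes $v_{-N}\to\dots\to v_R\to w_1\to\dots\to w_{2N}$. Node $v_j$ has weight $\sigma^{j-1}$. Node $w_j$ has weight $\sigma^{j-1}$ for $j\le g$, and $\varepsilon\sigma^j$ for $j>g$.
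- For $g+1\le d\le g+r$ there is a default path $t_{d,d}\to\dots\to t_{d,2N}$, with only $t_{d,d}$ blocked. For $j<N$, node $t_{d,j}$ is a tunnel node of weight $\varepsilon\sigma^j$. For $j\ge N$, it is open and has weight $\beta_d\varepsilon\sigma^j$.
- The non-default arcs are $v_R\to v_1$, $v_g\to t_{g+1,g+1}$, and $w_{d-1}\to t_{d,d}$ for $d\ge g+2$.

Every default arc except $v_R\to w_1$ has weight ratio at most $\sigma$. For small $\varepsilon$,
$$\|P_{v_R}\|_2^2=q_0^{R-1}+\gamma_0(1-q_0^g)+O(\varepsilon^2)<q_0^{R-1}+\gamma_0q_0^R=\gamma_0q_0^{R-1}.$$
So the graph is a network, and each $v_j$ is a start. Apply Proposition 3, beginning at $v_{R-L}$.

A route using tunnel $d$ must enter it at an index that lies in $S$ and is at most $d$. From $v_j$, the entry index has the form $d-j+nR$. Here $n\ge1$, except that $n=0$ is possible when $d=g+1$.

For $j<R$, this leaves only the case $j=n=0$, $d=g+1\in S$. The run can be at $v_0$ only before step $L$, when $g+1\notin S_k$. Thus every step at $v_j$ with $j<R$ is verified and moves to $v_{j+1}$. The run reaches $v_R$ at step $L$, with $S_L=S^f$.

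From $v_R$ there is exactly one route through each tunnel $d$, and it enters at index $d$. Its profile agrees with $P_{v_R}$ before index $N$, and is $\beta_d$ times $P_{v_R}$ from index $N$ on.

Any other route, apart from the default one, takes the arc $v_R\to v_1$ and uses no tunnel. Since $R\ge g$, its profile agrees with $P_{v_R}$ through index $g$. At an index $i>g$, its entry is either at least $\sigma^{R-1}$ or equal to $\varepsilon\sigma^j$ for some $j<i$. Both exceed $\varepsilon\sigma^i$, so the default route beats it.

The $r$ solves therefore return the tunnel routes in increasing order of $\beta_d$. The last uses tunnel $g+1$ and begins with $v_R\to v_1$. The deleted indices are $g+1,\dots,g+r$. After $R\ge r$ steps the run is again at $v_R$ with simplicity set $S^f$, and it repeats. $\blacksquare$

## VII. Application to the Original Algorithm and Its Variants

### A. The Single-Solve Algorithm

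Algorithm 1 of [1] has $r=1$. It introduces new indices at $N$ rather than $M$, testing the terminal pair as explained after its Lemma 7. On $\mathcal C(\gamma)$ this only delays the first admission by $N-M$ steps. Our examples absorb the delay by making their initial verified phase that much longer.

The legged implementation in [1] also deletes $i-1$ when $i$ fails. This has no effect on the examples with $r=1$, where only $g+1$ ever fails.

The experiments in [1] use $g=1$ and $M=N-2$. For this configuration, every $N\ge4$, and every $\gamma>2$, Theorem 7 gives a linear-quadratic system on which the controller stalls at a nonzero state. The run starts from the admissible set $S_0=\emptyset$. Eventually each plan waits for one step and then uses an omitted constraint, and the next plan does the same.

The gap in the proof of [1, Lemma 7] is that it identifies the new optimal plan with the shifted previous one. The shifted plan is feasible, but the optimizer may choose a plan that has not been tested. Our examples do not contradict [1, Theorem 6], which assumes admissibility.

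### B. Optimistic Simplicity Sets

Norby et al. ask whether more optimistic simplicity sets can be used safely, since removed stages often pass the test later. The most direct such rule replaces line 3 by
$$S_{k+1}=\{i\in S^f:z_{i+1}\text{ is reducible}\}. \tag{11}$$

**Proposition 8.** *Use (11), with any $1\le r\le L$. If $q+q^g<1$, the origin is asymptotically stable under Assumptions 1 and 2. If $q+q^g>1$, some system in $\mathcal C(\gamma)$ has a run that stalls at a nonzero state.*

*Proof.* Proposition 1 uses line 3 only through the reducibility of $z_{i+1}$ for $i\in S_{k+1}$. It therefore still holds, which gives the first claim.

For the second, label step 0 verified and all later steps unverified, with $D_k=\{g+2,\dots,g+r\}$. Choose $q_0$ and $\theta$ as in the case $r=1$ of Theorem 6(B), so that $c_k$ is constant for $k\ge1$. An executed plan can be infeasible only at index $g+1$. Hence (11) gives $S_k=S^f$ for all $k\ge1$, and Proposition 4 applies. $\blacksquare$

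Under (11), $L$ solves have the same threshold as one. This establishes Hypothesis 3.

### C. Conservative Simplicity Sets

One could instead keep a single solve and admit fewer stages.

**Proposition 9.** *Let $r=1$, and allow line 3 to add $M$ only at steps in a prescribed set $\mathcal A$ of asymptotic density $\delta$. Then*
$$\lim_{\tau\to\infty}\Big(\sup\frac{J_\tau}{J_0}\Big)^{1/\tau}=\frac{q}{(1-q^g)^{\delta}},$$
*where the supremum is over runs with $J_0>0$, either in $\mathcal C(\gamma)$ or in all systems satisfying Assumptions 1 and 2.*

*Proof.* At most $|\mathcal A\cap[0,\tau)|$ of the first $\tau$ steps are unverified, so (4) gives the upper bound. An index added at step $k$ reaches $g+1$ at step $k+L$. Label exactly these steps unverified. There are $|\mathcal A\cap[0,\tau-L)|$ of them before step $\tau$. Apply Proposition 4, and take limits as in Theorem 6(A). $\blacksquare$

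For $g=1$, uniform exponential decay thus requires $\delta<\ln q/\ln(1-q)\sim1/(\gamma\ln\gamma)$. At $\gamma=10$, fewer than 4.6% of the incoming stages can be admitted.

## VIII. Discussion

Table I lists the smallest parameters satisfying (1).

**Table I. Smallest stabilizing parameters.**

| $\gamma$ | $g$ when $r=1$, or $r$ when $g=1$ | $r=g$ |
|---|---|---|
| 3 | 3 | 2 |
| 10 | 22 | 7 |
| 30 | 101 | 21 |
| 100 | 459 | 69 |

For example, the experimental configuration of [1] has $N=24$, $g=1$, and $L=21$. At $\gamma=10$, no budget $r\le21$ guarantees stability. The first sufficient budget is the one that allows the entire simplicity set to be deleted within a step.

These are worst-case statements, and they do not question the experiments in [1]. Our systems depend on the horizon, their dimension grows with it, and they use small cost differences between plans. We do not determine the threshold in a fixed dimension, or the exact threshold for quadratic costs when $r<g$. Rules that delete additional indices between solves may also have different thresholds.

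The lower bounds concern controllers that apply their latest plan. A controller that rejects unverified plans and follows a stored feasible one can be made nominally stable by the argument of [15]. It then runs open loop during each rejection.

## IX. Conclusion

Under cost controllability and standard terminal conditions, ACMPC can remain stable even though some of its applied plans are inadmissible. The reason is that each failed solve permanently removes a stage, while new stages arrive one at a time. For $1\le r\le L$ this gives the threshold $q^r+q^g=1$ and the transient bound (2), and convex linear examples show that neither can be improved. A natural next question is whether the same limits hold for plants of small fixed dimension.

## Appendix

### A. Proof of Proposition 3

We represent walks by flows of unit mass. The constraints confine unit mass to a face of the state polytope. An additional input, which is unusable on that face, provides cost controllability away from it.

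*Construction.* Let $m$ and $y$ have one coordinate for each arc, and let $a_\alpha$ be the weight of the head of $\alpha$. Write $m_{\rm bl}$ and $m_{\rm tu}$ for the coordinates of arcs entering blocked nodes and tunnel nodes. Let $\mathrm{def}(v)$ be the default arc leaving $v$.

Define $Ae_\alpha=\sigma e_\alpha$ if $\alpha$ enters a sink, and $Ae_\alpha=e_{\mathrm{def}(v)}$ if it enters any other node $v$. Then $\|A^t\|=O(\sigma^t)$. Let $B$ have a column $e_\alpha-e_{\mathrm{def}(v)}$ for each non-default arc $\alpha$ leaving a node $v$. The state is $x=(m,y)$, and we identify $e_\alpha$ with $(e_\alpha,0)$. The dynamics are
$$m^+=Am+Bu'-u'',\qquad y^+=u'',$$
with all input coordinates in $[-1,1]$.

For $\kappa\in(0,1)$, define
$$\begin{aligned}
\mathcal X^s&=\{x:\|x\|_1\le1,\ \ \mathbf 1^\top(m+y)+\kappa\|y\|_1\le1\},\\
\mathcal X_f&=\{x\in\mathcal X^s:\|x\|_1+\|m_{\rm bl}\|_1\le1\},\\
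\mathcal X_T&=\{x\in\mathcal X^s:\|x\|_1+\|m_{\rm tu}\|_1\le1\}.
\end{aligned}$$
These are nested compact polytopes with the origin in their interiors. Each contains $e_\alpha$ when $\alpha$ enters an open node.

For $\eta\in(0,1)$, put $\|x\|_\eta^2=(a^\top m)^2+\eta^2|m|^2+\eta^4|y|^2$ and
$$V_I=\ell(x)=\begin{cases}\sqrt{\eta^2+\|x\|_\eta^2}-\eta,&p=1,\\ \|x\|_\eta^2,&p=2.\end{cases}$$
Let $u_T=0$, and let $V_T(x)$ be the sum of $\ell$ along the zero-input trajectory from $x$. This series and its derivatives converge locally uniformly. Both costs are therefore smooth, strictly convex, and positive definite, and they are quadratic for $p=2$.

By (N1), zero input keeps $\mathcal X_f$ and $\mathcal X_T$ invariant, and takes $\mathcal X_f$ into $\mathcal X_T$ within $N-g$ steps. Assumption 1 follows. We will choose $\eta$ first and $\kappa$ second.

*Plans are mixtures of routes.* Let $\Delta=\{(m,0):m\ge0,\ \mathbf 1^\top m=1\}$. Consider a plan from an arc entering a start. Suppose $i<N$ and $x_i\in\Delta$ is supported on arcs reached after $i$ steps. None of these enters a sink, so $\mathbf 1^\top Am_i=1$. Since $\mathbf 1^\top B=0$,
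$$\mathbf 1^\top(m_{i+1}+y_{i+1})=1.$$
The second constraint of $\mathcal X^s$ now forces $y_{i+1}=0$, and the first forces $m_{i+1}\ge0$. By the definitions of $A$ and $B$, the mass leaving each node equals the mass that entered it.

By induction, the plan is a unit flow in the time-expanded graph, and hence a convex combination of walks. On $\Delta$, membership in $\mathcal X_f$ means $m_{\rm bl}=0$, and membership in $\mathcal X_T$ means $m_{\rm tu}=0$. So these walks are $S$-routes.

Conversely, any mixture of $S$-routes is a plan, with $u''=0$ and $u'$ equal to the flows on non-default arcs. The description of failing indices follows. None of this depends on $\kappa$.

*Optimal plans use unbeaten routes.* Let $\mu$ be a probability vector on the $S$-routes, and continue its plan $x_i(\mu)$ with zero input after index $N$. Its cost is
$$\Phi_\eta(\mu)=\sum_{i\ge0}\ell(x_i(\mu)).$$
The sequence $a^\top m_i(\mu)$ equals $P(\mu)=\sum_\pi\mu_\pi P^\pi$, where $P^\pi$ is the profile of route $\pi$. Its $i$th entry is at least $\sigma^i\min_va_v>0$.

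Thus, as $\eta\to0$, the $i$th term of $\Phi_\eta$ converges to $P_i(\mu)^p$, uniformly in $\mu$ and together with its first derivatives. The terms and their derivatives are $O(\sigma^i)$, uniformly in $\eta$ and $\mu$. Hence
$$\Phi_\eta\to\Phi_0=\|P(\mu)\|_p^p\quad\text{in }C^1.$$

Suppose $\pi$ beats $\pi'$, and move weight from $\pi'$ to $\pi$. The derivative of $\Phi_0$ is
$$\|P^\pi\|_1-\|P^{\pi'}\|_1\quad(p=1),\qquad 2\langle P(\mu),P^\pi-P^{\pi'}\rangle\quad(p=2).$$
In both cases it is negative on the whole compact simplex. The same is therefore true of $\Phi_\eta$ for small $\eta$, so no minimizer gives weight to $\pi'$. There are finitely many arcs, sets $S$, and routes, so one choice of $\eta$ serves for all. Uniform convergence also gives the claim about optimal values.

*Cost controllability.* On $\Delta$, as $\eta\to0$, we have uniformly
$$\ell(x)\to(a^\top m)^p,\qquad V_T(x)\to\Big\|\sum_\alpha m_\alpha P_{\mathrm{head}(\alpha)}\Big\|_p^p\le\gamma_0(a^\top m)^p .$$
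The inequality follows from (N2) and the triangle inequality. Fix $\eta$ small enough that, in addition to the earlier requirements, $V_T<\gamma\ell$ on $\Delta$ and $\eta\|A\|_2\le\min\{1,\gamma-1\}$. Then choose $\kappa$ so that $V_T\le\gamma\ell$ within $1$-norm distance $2\kappa$ of $\Delta$.

Let $x=(m,y)\in\mathcal X_f$ and $n>N-g$.

*Case 1: $\mathbf 1^\top Am>1-\kappa$.* The column sums of $A$ lie in $(0,1]$, so the positive part of $m$ has mass greater than $1-\kappa$. Since $\|x\|_1\le1$, the state is within $2\kappa$ of $\Delta$. Zero input gives a feasible complex plan of cost $V_T(x)\le\gamma\ell(x)$.

*Case 2: $\mathbf 1^\top Am\le1-\kappa$.* The input $u'=0$, $u''=Am$ leads to $(0,Am)\in\mathcal X_T$, and zero input then leads to the origin. Moreover,
$$\|(0,Am)\|_\eta=\eta^2|Am|\le\eta\|A\|_2\|x\|_\eta .$$
The cost $\ell$ is a convex increasing function of $\|x\|_\eta$ that vanishes at zero. This plan therefore costs at most $(1+\eta\|A\|_2)\ell(x)\le\gamma\ell(x)$.

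Both plans are feasible for every $S$, and minimizers exist by compactness. Assumption 2 holds. $\blacksquare$

### B. Proof of Lemma 5

For $r=1$, use the sets $\{0\},\dots,\{\tau-1\}$. Let $r\ge2$ and $b=b_\tau$, so that $b\le\tau$ and $rb-\tau\le L-1$. Define
$$k_j=\min\{(j-1)r,\ \tau-b+j-1\},\qquad j=1,\dots,b.$$
These are distinct integers in $[0,\tau-1]$. List the other nonnegative integers in increasing order, and divide the list into blocks of size $r-1$. Let the $j$th set consist of $k_j$ and the $j$th block.

Exactly $k_j-(j-1)\le(j-1)(r-1)$ listed integers precede $k_j$, so $k_j$ is the minimum of its set. The maximum is at most $j(r-1)+b-1$. We bound the diameter in three cases.

*Case 1: $k_j=\tau-b+j-1$.* The diameter is at most
$$j(r-2)+2b-\tau\le rb-\tau\le L-1.$$

*Case 2: $k_j=(j-1)r$, and either $j=b$ or $k_{j+1}=jr$.* The set consists of consecutive integers, and has diameter $r-1\le L-1$.

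*Case 3: $k_j=(j-1)r$, $j<b$, and $k_{j+1}<jr$.* Then $\tau-b+j\le jr-1$. The diameter is at most
$$b-j+r-1\le(b-j)(r-1)+1\le rb-\tau\le L-1,$$
where the first inequality is $(b-j-1)(r-2)\ge0$. $\blacksquare$
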